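\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\Ns}{\mathcal N_s}
\newcommand{\hu}{\widehat u}
\newcommand{\hg}{\widehat g}

\begin{document}

\title[Exterior control under state constraints]{Exterior controllability without waiting time under state constraints for the fractional heat equation with $s>1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the heat equation for the fractional Laplacian $(-\Delta)^s$ in a bounded open set $\Omega\subset\R^N$, controlled from an open subset of the exterior. On an interval, non-negative controls are known to need a positive minimal time. We ask what happens when only the state is constrained and the control may change sign. For $\frac12<s<1$ there is no waiting time: in any time, a bounded control steers any non-negative $L^2$ datum to any non-negative trajectory, zero included, while the state stays non-negative in $\Omega$. Steady states with ordered exterior data can be joined monotonically. The proof uses linear feedbacks of finite rank which cancel the long jumps of the operator and preserve the comparison principle. The cost of null control in a short time $T$ is at most $\exp(CT^{-1/(2s-1)})$, and this order is optimal even without the constraint. For $s\le\frac12$, null controllability fails in small time, but positivity-preserving rapid stabilization remains possible. On an interval, a waiting time reappears, outside a finite-dimensional set of data, if the control is restricted to finitely many smooth profiles.
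\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^N$, $N\ge1$, be a nonempty bounded open set and let $\cO\subset\R^N\setminus\Omega$ be a nonempty open set. This paper deals with the control system
\begin{align}\label{main}
\begin{cases}
\partial_tu+(-\Delta)^su=0&\mbox{ in }\Omega\times(0,T),\\
u=g\chi_{\cO}&\mbox{ in }(\R^N\setminus\Omega)\times(0,T),\\
u(\cdot,0)=u_0&\mbox{ in }\Omega.
\end{cases}
\end{align}
Here $u$ is the state, $g$ is the control, $0<s<1$, and
\[
(-\Delta)^sv(x):=\mathrm{P.V.}\int_{\R^N}J(x-y)\big(v(x)-v(y)\big)\,dy,\qquad J(x):=C_{N,s}|x|^{-N-2s},
\]
is the operator with symbol $|\xi|^{2s}$. Our question is the following: \emph{how much time does it take to control \eqref{main} if the state must stay non-negative in $\Omega$, while the sign of $g$ is free?}

For $\Omega=(-1,1)$ and $s>\frac12$, the unconstrained null controllability of \eqref{main} was studied in \cite{WZ}. Antil, Biccari, Ponce, Warma and Zamorano \cite{ABPWZ} then imposed $g\ge0$. They obtained controllability to positive trajectories in large time, and a strictly positive minimal time; see also \cite{BWZ1} for interior controls and the survey \cite{BWZ2}. The last section of \cite{ABPWZ} ascribes the minimal time to constraints on either the state or the control. However, the time defined there refers to $g\ge0$, and $u\ge0$ is only a consequence. In several dimensions, null controllability for $s>\frac12$ is proved in \cite{BWZ3} on smooth domains, without constraints, for controls acting through a singular boundary trace.

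For the classical heat equation, a state constraint alone creates a waiting time. This was shown by Loh\'eac, Tr\'elat and Zuazua \cite{LTZ1}; see \cite{PZ} for semilinear equations. With Dirichlet boundary controls the two constraints coincide, since the control is the trace of the state. The waiting time also persists for interior controls of either sign, even under the weaker constraint $u\ge-M$, as soon as the datum and the target differ initially outside the control region \cite[Theorem 2.12]{LM}. Furthermore, by the strong maximum principle, a positive solution cannot be driven to zero from the boundary in any time without changing sign.

In \eqref{main} the control is not a trace of the state, and we show that the two constraints lead to opposite answers. No regularity of $\Omega$ and no geometric condition on $\cO$ is needed in (i)--(iii) below.
\begin{itemize}
\item[(i)] For $s>\frac12$, every non-negative datum can be steered to every non-negative trajectory in every time, by a bounded control and with $u\ge0$ in $\Omega$ (Theorems \ref{th-feedback} and \ref{th-nowait}). The target may be zero, which non-negative controls never reach from a nonzero datum $u_0\ge0$. Between steady states with ordered exterior data, the state can be kept monotone in time. Bilateral constraints can be preserved as well, also for semilinear equations (Theorem \ref{th-semi}).

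\item[(ii)] For all $0<s<1$, any exponential decay rate is achieved, without overshoot, by a finite-rank feedback which preserves positivity. Its rank and the logarithm of its gain have the smallest possible order among all bounded linear feedbacks without overshoot (Theorem \ref{th-stab}).

\item[(iii)] For $s>\frac12$ and a step datum, the minimal time of null control with $|g|\le M$ and $0\le u\le1$ is of order $(\log M)^{1-2s}$ as $M\to\infty$. The order is the same if only $g\ge-M$ is imposed. For $s\le\frac12$, this datum cannot be steered to zero in small time (Theorem \ref{th-amp}).

\item[(iv)] On an interval, if the control is restricted to finitely many fixed smooth profiles, the state constraint does create a waiting time, except for a finite-dimensional set of data (Theorem \ref{th-finite}).
\end{itemize}

The mechanism is the following. Inside $\Omega$, the control acts as the source $\int_{\cO}J(x-z)g(z,t)\,dz$. Suppose that a feedback makes this source equal to $-\int_\Omega k(x,y)u(y,t)\,dy$, where $0\le k(x,y)\le J(x-y)$. If $u$ and $k$ are extended by zero outside $\Omega$, the equation becomes
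\[
\partial_tu(x)=\mathrm{P.V.}\int_{\R^N}\big(J(x-y)-k(x,y)\big)\big(u(y)-u(x)\big)\,dy-u(x)\int_\Omega k(x,y)\,dy .
\]
Part of the jumps has been turned into absorption, and the comparison principle still holds. We shall convert in this way a fixed fraction of the jumps longer than $1/n$, with a gain $e^{Cn}$. The resulting decay rate is of order $n^{2s}$, which outweighs the gain when $s>\frac12$.

It is known that nonlocal equations are flexible when the exterior data change sign. The classical Harnack inequality fails \cite{Kas}, and solutions approximate arbitrary functions \cite{DSV,RS}. These density results are the closest precedents of (i) that we know of. They give neither an exact target nor a sign where the target vanishes.

Several of our tools come from elsewhere. The condition $k\le J$ is the analogue of the Metzler condition for positive linear systems \cite{FR}. The use of the Kelvin transform to relate Riesz kernels to polynomials goes back to \cite{Riesz}. Passing from quantitative rapid stabilization to finite time by switching feedbacks is the method of Coron and Nguyen \cite{CN} and Xiang \cite{Xiang}, who impose no sign constraint. The lower bounds use high-frequency wave packets, as in Koenig \cite{Koenig}, and the proof of (iv) is in the spirit of \cite{LTZ2}.

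Section \ref{sec2} contains the statements and a comparison principle. The feedbacks are built in Section \ref{sec3}, and the theorems are proved in Section \ref{sec4}. Section \ref{sec5} lists some open questions.

\section{Notation, main results and preliminary facts}\label{sec2}

\subsection{Function spaces and weak solutions}
Unless otherwise stated, $c$ and $C$ are positive constants depending only on $N$, $s$, $\Omega$ and $\cO$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $(\cdot,\cdot)$ for the product of $L^2(\Omega)$, and $v^\pm:=\max\{\pm v,0\}$. Inequalities between states hold a.e.\ in $\Omega$, for every $t$. We set
\[
a:=N+2s,\qquad \kappa(x):=\int_{\R^N\setminus\Omega}J(x-y)\,dy\quad(x\in\Omega).
\]

For an open set $U$, let $\widetilde H^s_0(U)$ be the space of functions of $H^s(\R^N)$ vanishing a.e.\ outside $U$. Put $V:=\widetilde H^s_0(\Omega)$ and
\[
\cE(v,w):=\frac12\int_{\R^N}\int_{\R^N}J(x-y)\big(v(x)-v(y)\big)\big(w(x)-w(y)\big)\,dxdy .
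\]
This form defines an operator $A:V\to V^\star$. Its self-adjoint realization in $L^2(\Omega)$, with domain $D(A)$, has eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$ and an orthonormal basis of eigenfunctions $(\varphi_n)$ with $\varphi_1>0$. The semigroup $S(t):=e^{-tA}$ is positive and is dominated by the fractional heat semigroup of $\R^N$. Hence
\begin{equation}\label{ultra}
\|S(t)v\|_\infty\le Ct^{-N/(4s)}\|v\|_2,
\end{equation}
and each $\varphi_n$ is bounded.

The nonlocal normal derivative of $v\in V$ is $\Ns v(z)=-\int_\Omega J(z-x)v(x)\,dx$, $z\in\cO$. We define $B:\widetilde H_0^s(\cO)\to V^\star$ by
\[
\langle Bg,v\rangle:=-\cE(g,v)=\int_\Omega\int_{\cO}J(x-z)g(z)v(x)\,dzdx=-\int_{\cO}g\,\Ns v\,dz .
\]
If $g$ has compact support in $\cO$, then $Bg=J*g$ is real analytic near $\overline\Omega$. As in \cite{ABPWZ}, controls are taken in
\[
\cG_T:=L^\infty(\cO\times(0,T))\cap L^2((0,T);\widetilde H_0^s(\cO)).
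\]
From now on $u$ denotes the restriction of the state to $\Omega$. For $u_0\in L^2(\Omega)$ and $g\in\cG_T$, the weak solution of \eqref{main} is the unique function
\[
u\in W_T:=L^2((0,T);V)\cap H^1((0,T);V^\star)\subset C([0,T];L^2(\Omega))
\]
with $u'+Au=Bg$ and $u(0)=u_0$. A \emph{trajectory} is a weak solution $\hu$ with data $\hu_0\in L^2(\Omega)$ and $\hg\in\cG_T$. A \emph{steady state} is a solution $\overline u\in V$ of $A\overline u=B\overline g$ with $\overline g\in L^\infty(\cO)\cap\widetilde H^s_0(\cO)$.

\subsection{Main results}
Our first theorem provides one feedback which serves for all data and all targets.

\begin{theorem}\label{th-feedback}
Let $\frac12<s<1$ and $T>0$. There are linear operators of finite rank $F(t):L^1(\Omega)\to C_c^\infty(\cO)$, $0\le t<T$, piecewise constant in $t$ with switching times accumulating only at $T$, with the following properties. For every trajectory $\hu$ and every $u_0\in L^2(\Omega)$, the law
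\begin{equation}\label{law}
g(t)=\hg(t)-F(t)\big(u(t)-\hu(t)\big)
\end{equation}
defines a control $g\in\cG_T$, and:
\begin{enumerate}
\item $u(T)=\hu(T)$ and
$\|g-\hg\|_{L^\infty(\cO\times(0,T))}\le\exp\big(C(1+T^{-\frac1{2s-1}})\big)\|u_0-\hu_0\|_1$.
\item For $0\le t\le T$,
\begin{equation}\label{sandwich}
-S(t)(u_0-\hu_0)^-\le u(t)-\hu(t)\le S(t)(u_0-\hu_0)^+ .
\end{equation}
In particular, $u\ge0$ if $u_0,\hu_0,\hg\ge0$, and $u\le1$ if $u_0,\hu_0,\hg\le1$.
\item Suppose that $u_0$ and $\hu$ are steady states, with exterior data $g_0$ and $\hg$. Then $u$ is non-increasing in time if $g_0\ge\hg$, and non-decreasing if $g_0\le\hg$.
\end{enumerate}
\end{theorem}

The sign condition on $\hg$ can be removed, and this gives the full answer to our question.

\begin{theorem}\label{th-nowait}
Let $\frac12<s<1$, $T>0$ and $0\le u_0\in L^2(\Omega)$. Let $\hu$ be any trajectory with $\hu\ge0$ in $\Omega\times(0,T)$. Then there is $g\in\cG_T$ such that $u\ge0$ in $\Omega\times(0,T)$ and $u(T)=\hu(T)$.
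\end{theorem}

On the dual side, observability holds for a differential inequality, with no sign assumption on the adjoint state.

\begin{corollary}\label{cor-obs}
Let $\frac12<s<1$ and $T>0$. If $\psi\in W_T$ satisfies $-\psi'+A\psi\le0$ in $V^\star$ for a.e.\ $t$, then
\[
\|\psi(0)^+\|_\infty\le\exp\big(C(1+T^{-\frac1{2s-1}})\big)\int_0^T\int_{\cO}|\Ns\psi|\,dzdt .
\]
\end{corollary}

\begin{remark}
Applied to $\pm\psi$ for a solution $\psi$, the corollary contains the $L^1$-observability inequality of \cite{ABPWZ}. That inequality is derived there from a uniform lower bound on $\|\Ns\varphi_n\|_{L^1(\cO)}$ \cite[Lemma 3.5]{ABPWZ}. We do not use this bound. It cannot hold when $\overline{\cO}$ is compact and disjoint from $\overline\Omega$, because $\Ns:L^2(\Omega)\to L^1(\cO)$ is then compact.
\end{remark}

The same feedback controls reaction--diffusion equations.

\begin{theorem}\label{th-semi}
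Let $\frac12<s<1$, $T>0$, and let $f:\R\to\R$ be Lipschitz with $f(0)\ge0\ge f(1)$. Let $\hu$ solve $\hu'+A\hu=f(\hu)+B\hg$ with $\hg\in\cG_T$, and assume that $u_0$, $\hu_0$ and $\hg$ take values in $[0,1]$. Then the solution of $u'+Au=f(u)+Bg$, $u(0)=u_0$, under the law \eqref{law} satisfies $0\le u\le1$ and $u(T)=\hu(T)$, and $g\in\cG_T$.
\end{theorem}

For monostable and bistable $f$, the state $0$ is thus reached within the constraints, whatever the size of $\Omega$. In the local case, barriers can prevent one even from approaching it \cite{RZ}. We stress that our control $g$ is not confined to $[0,1]$.

The next result holds for every order $s$.

\begin{theorem}\label{th-stab}
Let $0<s<1$ and $\lambda\ge1$. There is a linear operator $F:L^1(\Omega)\to C_c^\infty(\cO)$ with
\[
\operatorname{rank}F\le C\lambda^{\frac N{2s}},\qquad\|Fv\|_{C^1}\le\exp\big(C\lambda^{\frac1{2s}}\big)\|v\|_1,
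\]
such that \eqref{main} with $g=-Fu$ preserves non-negativity and satisfies
\begin{equation}\label{decay}
\|u(t)\|_p\le e^{-\lambda t}\|u_0\|_p\qquad(t\ge0,\ 1\le p\le\infty,\ u_0\in L^2(\Omega)\cap L^p(\Omega)).
\end{equation}
Conversely, let $F:L^2(\Omega)\to L^\infty(\cO)\cap\widetilde H_0^s(\cO)$ be any bounded linear feedback which gives \eqref{decay} for $p=2$. If $\lambda$ is large, then $\operatorname{rank}F\ge c\lambda^{\frac N{2s}}$ and $\|F\|_{L^2\to L^\infty}\ge\exp(c\lambda^{\frac1{2s}})$.
\end{theorem}

Our last two theorems describe restrictions under which a waiting time does occur. Fix a half-space $H$ whose boundary meets $\Omega$, and let $u_*:=\chi_{\Omega\cap H}$. For the datum $u_0=u_*$, define
\begin{align*}
\underline T_M&:=\inf\{T>0:\ \exists\,g\in\cG_T\mbox{ with }g\ge-M,\ u(T)=0\},\\
\overline T_M&:=\inf\{T>0:\ \exists\,g\in\cG_T\mbox{ with }|g|\le M,\ 0\le u\le1,\ u(T)=0\}.
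\end{align*}

\begin{theorem}\label{th-amp}
If $\frac12<s<1$, then for all large $M$, with constants which may also depend on $H$,
\[
c(\log M)^{1-2s}\le\underline T_M\le\overline T_M\le C(\log M)^{1-2s}.
\]
If $s<\frac12$, or if $s=\frac12$ and $T$ is small, then no $g\in\cG_T$ steers $u_*$ to zero in time $T$.
\end{theorem}

Consequently, neither the range of $s$ nor the power of $T$ in Theorem \ref{th-feedback} can be improved, even if the state constraint is dropped.

\begin{theorem}\label{th-finite}
Let $\Omega=(-1,1)$, $0<s<1$ and $g_1,\dots,g_q\in C_c^\infty(\cO)$. There is a subspace $Y\subset L^2(\Omega)$ with $\dim Y\le2q$ and the following property. Let $\hu$ be a trajectory on $(0,1)$ and let $u_0\in L^2(\Omega)$ with $u_0-\hu_0\notin Y$. Then there is $T_0\in(0,1)$ such that, for $T<T_0$, no control
\[
g=\hg+\sum_{i=1}^qh_i(t)g_i,\qquad h_i\in L^\infty(0,T),
\]
gives both $u\ge0$ in $\Omega\times(0,T)$ and $u(T)=\hu(T)$.
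\end{theorem}

\subsection{A comparison principle for the closed loop}

\begin{definition}
A bounded measurable kernel $k$ on $\Omega\times\Omega$ is \emph{admissible with rate} $\mu\ge0$ if $0\le k(x,y)\le J(x-y)$ and, for $x\in\Omega$,
\[
\kappa(x)+\int_\Omega k(x,y)\,dy\ge\mu,\qquad\kappa(x)+\int_\Omega k(y,x)\,dy\ge\mu .
\]
We then write $Kv(x):=\int_\Omega k(x,y)v(y)\,dy$ and $S_K(t):=e^{-t(A+K)}$.
\end{definition}

Since $K$ is bounded on $L^2(\Omega)$, the semigroup $S_K$ is analytic. For $k=0$, the next lemma contains the usual comparison principle.

\begin{lemma}\label{lem-max}
Let $k$ be admissible, let $m\ge0$ be a constant, and let $v\in W_T$ with $v(0)\le m$. Put $w:=(v-m)^+$. Suppose that, for some constant $\omega$ and a.e.\ $t$,
\[
\langle v'+Av+Kv,w\rangle\le\int_\Omega(\kappa+K1)\,mw\,dx+\omega\|w\|_2^2 .
\]
Then $v\le m$.
\end{lemma}

\begin{proof}
We have $w(t)\in V$ for a.e.\ $t$. Let $\overline w:=(m-v)^+$ on $\R^N$, so that $v=m+w-\overline w$, $w\overline w=0$, and $\overline w=m$ outside $\Omega$. Then
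\[
\big(v(x)-v(y)\big)\big(w(x)-w(y)\big)=\big(w(x)-w(y)\big)^2+w(x)\overline w(y)+w(y)\overline w(x).
\]
It follows that
\[
\cE(v,w)\ge\int_\Omega\kappa\,mw\,dx+\int_\Omega\int_\Omega J(x-y)w(x)\overline w(y)\,dxdy .
\]
Since $k\ge0$, we also have
\[
(Kv,w)\ge\int_\Omega(K1)\,mw\,dx-\int_\Omega\int_\Omega k(x,y)w(x)\overline w(y)\,dxdy .
\]
We add these inequalities and use $k\le J$. The hypothesis then gives $\frac12\frac d{dt}\|w\|_2^2=\langle v',w\rangle\le\omega\|w\|_2^2$. As $w(0)=0$, we get $w=0$.
\end{proof}

\begin{lemma}\label{lem-semi}
Let $k$ be admissible with rate $\mu$. Then $0\le S_K(t)v\le S(t)v$ for $v\ge0$, and $\|S_K(t)v\|_p\le e^{-\mu t}\|v\|_p$ for $v\in L^2(\Omega)\cap L^p(\Omega)$, $1\le p\le\infty$.
\end{lemma}

\begin{proof}
Let $v_0\le m$ with $m\ge0$, and put $v(t):=e^{\mu t}S_K(t)v_0$. With $w=(v-m)^+$,
\[
\langle v'+Av+Kv,w\rangle=\mu(v,w)=\int_\Omega\mu\,mw\,dx+\mu\|w\|_2^2,
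\]
so $v\le m$ by Lemma \ref{lem-max}. The choice $m=0$ shows that $S_K(t)$ is positive, and $m=\|v_0\|_\infty$ gives the bound for $p=\infty$. The transposed kernel is admissible with the same rate. This gives $p=1$ by duality, and the other exponents follow by interpolation. Finally, for $v\ge0$,
\[
S(t)v-S_K(t)v=\int_0^tS(t-\tau)KS_K(\tau)v\,d\tau\ge0 .\qedhere
\]
\end{proof}

We also record two properties of $\varphi_1$. The first is a form of intrinsic ultracontractivity (cf.\ \cite{Kul}), which has a short proof in the present setting.

\begin{lemma}\label{lem-phi}
If $v\in D(A)$ and $Av\in L^\infty(\Omega)$, then $|v|\le C_v\varphi_1$ for some constant $C_v$. Moreover, $\langle B|h|,\varphi_1\rangle\le C\|h\|_{L^\infty(\cO)}$ for every bounded $h\in\widetilde H^s_0(\cO)$.
\end{lemma}

\begin{proof}
The constant kernel $k\equiv c_0:=\inf_{x,y\in\Omega}J(x-y)>0$ is admissible. By Lemma \ref{lem-semi}, the inverse $(A+K)^{-1}=\int_0^\infty S_K(t)\,dt$ exists and is positive. Now $(A+K)\varphi_1\ge c_0\|\varphi_1\|_1$, whereas $(A+K)v$ is bounded. Thus $(A+K)(C_v\varphi_1\pm v)\ge0$ for large $C_v$, which proves the first claim.

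For $\varepsilon>0$ put $w:=\min\{\varphi_1/\varepsilon,1\}\in V$. The contribution of $\Omega\times\Omega$ to $\cE(\varphi_1,w)$ is non-negative, so $\int_\Omega\kappa\varphi_1w\le\cE(\varphi_1,w)\le\lambda_1\|\varphi_1\|_1$. Letting $\varepsilon\to0$ gives $\int_\Omega\kappa\varphi_1<\infty$, and the second claim follows.
\end{proof}

\section{Cancellation of long jumps by an exterior feedback}\label{sec3}

In this section $0<s<1$, and the origin is placed in $\cO$, so that $0\notin\overline\Omega$. We write $x^*:=x/|x|^2$. For a polynomial $P$ on $\R^N$, let $|P|_1$ be the sum of the absolute values of its coefficients; this norm is submultiplicative. We set
\[
\widetilde P(x):=|x|^{-a}P(x^*),\qquad e_\alpha(x):=\frac{(-\partial)^\alpha|x|^{-a}}{\alpha!}.
\]
Thus $e_\alpha(x)$ is the coefficient of $z^\alpha$ in the Taylor series of $z\mapsto|x-z|^{-a}$ at the origin. We first show that each $\widetilde P$ is the field of a multipole of controlled size.

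\begin{lemma}\label{lem-multipole}
If $\deg P\le d$, then $\widetilde P=\sum_{|\alpha|\le d}c_\alpha e_\alpha$, where the $c_\alpha$ depend linearly on $P$ and satisfy $\sum|c_\alpha|\le(2N)^d|P|_1$.
\end{lemma}

\begin{proof}
Let $\|\cdot\|$ be the supremum norm on the unit sphere. If $Q$ is homogeneous of degree $l\ge1$, then $\widetilde{\partial_iQ}=|x|^{2-a-2l}\partial_iQ$. Euler's identity gives
\begin{equation}\label{lowering}
-\sum_{i=1}^N\partial_i\big(\widetilde{\partial_iQ}\big)=\widetilde{\mathcal L_lQ},\qquad\mathcal L_lQ:=l(a+2l-2)Q-|x|^2\Delta Q .
\end{equation}
On the unit sphere we have $\Delta Q=l(l+N-2)Q+\Delta_SQ$, where $\Delta_S$ is the Laplace--Beltrami operator (zero if $N=1$). There, consequently,
\[
\mathcal L_lQ=l(l+2s)Q-\Delta_SQ .
\]
Evaluating at a maximum point of $|Q|$, we find $\|\mathcal L_lQ\|\ge l^2\|Q\|$. Hence $\mathcal L_l$ is a bijection of the space of homogeneous polynomials of degree $l$. Moreover $\|\partial_iQ\|\le2l\|Q\|$, by Euler's identity in the radial direction and Bernstein's inequality along great circles.

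Let $P$ be homogeneous of degree $l$, and put $P_i:=\partial_i\mathcal L_l^{-1}P$. By \eqref{lowering}, $\widetilde P=-\sum_i\partial_i\widetilde{P_i}$. Each $P_i$ is homogeneous of degree $l-1$, with $\|P_i\|\le2\|P\|/l$. After $l$ such steps, $\widetilde P$ is a combination of the functions $(-\partial)^\alpha|x|^{-a}$, $|\alpha|=l$, with coefficients whose absolute values sum to at most $(2N)^l\|P\|/l!$. Since $\alpha!\le l!$ and $\|P\|\le|P|_1$, the lemma holds for homogeneous $P$. The general case follows by summing over the homogeneous parts.
\end{proof}

Next we replace the multipoles by smooth controls.

\begin{lemma}\label{lem-realize}
There is a closed cube $\mathcal Q\subset\cO$ such that, for all integers $L\ge d\ge1$, there is a linear map $\Gamma_{d,L}$ from the polynomials of degree at most $d$ to the smooth functions supported in $\mathcal Q$, with
\[
\|B\Gamma_{d,L}P-\widetilde P\|_\infty\le e^{Cd-L}|P|_1,\qquad\|\Gamma_{d,L}P\|_{C^1}\le e^{CL}|P|_1 .
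\]
\end{lemma}

\begin{proof}
The functions $z\mapsto|x-z|^{-a}$, $x\in\Omega$, extend holomorphically to a common polydisc about $0$ and are uniformly bounded there. So there is $R\in(0,1]$ such that $\mathcal Q:=[-R,R]^N\subset\cO$ and
\begin{equation}\label{taylor}
|x-z|^{-a}=\sum_\beta e_\beta(x)z^\beta,\qquad\sum_\beta|e_\beta(x)|R^{|\beta|}\le C\qquad(x\in\Omega,\ z\in\mathcal Q).
\end{equation}

Fix $\vartheta\in C_c^\infty((-1,1)^N)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $[-\frac12,\frac12]^N$. Expansion in products of Legendre polynomials on the smaller cube shows that $|Q|_1\le b_0^L(\int\vartheta Q^2)^{1/2}$ whenever $\deg Q\le L$, with $b_0=b_0(N)$. We represent the coefficient functionals in the scalar product with weight $\vartheta$. For $|\alpha|\le L$, this gives a polynomial $Q_\alpha$ of degree at most $L$ with $|Q_\alpha|_1\le b_0^{2L}$, such that $G_\alpha:=\vartheta Q_\alpha$ satisfies
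\[
\int G_\alpha(z)z^\beta\,dz=\delta_{\alpha\beta}\quad(|\beta|\le L),\qquad\|G_\alpha\|_{L^1(\R^N)}+\|G_\alpha\|_{C^1}\le b^L .
\]
The constant $b\ge1$ does not depend on $L$.

Put $r:=R/(eb)$ and $g_\alpha(z):=r^{-N-|\alpha|}G_\alpha(z/r)$. Then $g_\alpha$ is supported in $[-r,r]^N$ and has the same moments as $G_\alpha$ up to order $L$. By \eqref{taylor}, for $x\in\Omega$,
\[
\Big|\int|x-z|^{-a}g_\alpha(z)\,dz-e_\alpha(x)\Big|\le C\Big(\frac rR\Big)^L\|g_\alpha\|_{L^1(\R^N)}\le Cr^{-|\alpha|}e^{-L}.
\]
Also $\|g_\alpha\|_{C^1}\le r^{-N-1-|\alpha|}b^L$. It remains to take $\Gamma_{d,L}P:=C_{N,s}^{-1}\sum c_\alpha g_\alpha$, with the $c_\alpha$ of Lemma \ref{lem-multipole}.
\end{proof}

For the rest of the paper, we fix a smooth function $\gamma_0\ge0$ supported in $\mathcal Q$ with $B\gamma_0\ge1$ in $\Omega$. The following proposition is the main result of this section.

\begin{proposition}\label{prop}
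There are constants $c_1,C_1>0$ and linear maps $F_j$, $j\ge0$, from $L^1(\Omega)$ to the smooth functions supported in $\mathcal Q$, such that:
\begin{enumerate}
\item $\operatorname{rank}F_j\le C3^{jN}$ and $\|F_jv\|_{C^1}\le e^{C_13^j}\|v\|_1$;
\item $K_j:=BF_j$ has a kernel $k_j$ which is admissible with rate $\mu_j:=c_13^{2sj}$;
\item $k_j\le k_{j+1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
{\bf Step 1}: \emph{polynomial kernels.} Choose $\delta>0$ so that the compact set $E:=\{x:\operatorname{dist}(x,\Omega)\le\delta\}$ does not contain $0$, and let $D:=\max_{x,y\in E}|x^*-y^*|$. For odd $n$, let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$, and consider the Jackson-type kernel
\[
\rho_n(\xi):=\left(\frac{\mathsf T_n(|\xi|/D)}{n|\xi|/D}\right)^{2N+2}.
\]
Since $\mathsf T_n$ is odd, $\rho_n$ is a polynomial in $\xi$ of degree at most $(2N+2)n$. From $|\mathsf T_n(\sin\theta)|=|\sin n\theta|$ we obtain
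\begin{align*}
0\le\rho_n(\xi)&\le\min\big\{1,(n|\xi|/D)^{-2N-2}\big\}&&\mbox{if }|\xi|\le D,\\
\rho_n(\xi)&\ge(2/\pi)^{2N+2}&&\mbox{if }|\xi|\le D/n .
\end{align*}
For $x,y\in E$, put
\[
P_{n,y}(\xi):=n^a\rho_n(\xi-y^*),\qquad p_n(x,y):=\widetilde{P_{n,y}}(x)=n^a|x|^{-a}\rho_n(x^*-y^*).
\]
On $E\times E$, the quantity $|x^*-y^*|=|x-y|/(|x||y|)$ is comparable to $|x-y|$. Therefore
\begin{equation}\label{pn}
0\le p_n(x,y)\le Cn^a\min\big\{1,(n|x-y|)^{-2N-2}\big\},\qquad p_n(x,y)\ge cn^a\ \mbox{ if }|x-y|\le\frac cn .
\end{equation}
We sum over $n=3^i$, separating the terms with $n|x-y|\le1$ from the others. Both parts are geometric series because $0<a<2N+2$, and we get
\begin{equation}\label{sum}
\sum_{i\ge0}p_{3^i}(x,y)\le C|x-y|^{-a}\qquad(x,y\in E).
\end{equation}

{\bf Step 2}: \emph{the feedback.} The recurrence for the Chebyshev polynomials gives $|\mathsf T_n|_1\le3^n$. By submultiplicativity, $|P_{n,y}|_1\le e^{Cn}$ for $y\in E$. Apply Lemma \ref{lem-realize} with $d=(2N+2)n$ and $L=\ell n$. If the fixed integer $\ell$ is large enough, then $\|B\Gamma_{d,L}P_{n,y}-p_n(\cdot,y)\|_\infty\le e^{-n}$ for all odd $n$. Hence the function $\gamma_{n,y}:=\Gamma_{d,L}P_{n,y}+e^{-n}\gamma_0$ satisfies
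\begin{equation}\label{onesided}
\|\gamma_{n,y}\|_{C^1}\le e^{Cn},\qquad p_n(x,y)\le B\gamma_{n,y}(x)\le p_n(x,y)+Ce^{-n}\qquad(x,y\in\Omega).
\end{equation}
It depends continuously on $y$ and stays in a space of dimension at most $Cn^N$. For $\varepsilon\in(0,1)$, define
\[
F_jv:=\varepsilon\sum_{i=0}^j\int_\Omega\gamma_{3^i,y}\,v(y)\,dy,\qquad\mbox{so that}\qquad k_j(x,y)=\varepsilon\sum_{i=0}^jB\gamma_{3^i,y}(x).
\]
Assertions (1) and (3) follow, and each $k_j$ is bounded and non-negative.

{\bf Step 3}: \emph{admissibility.} Since $E$ is bounded, \eqref{sum} and \eqref{onesided} allow us to fix $\varepsilon$ so that, for all $j$, we have $k_j(x,y)\le J(x-y)$ on $\Omega\times\Omega$ and $\varepsilon p_{3^j}(x,y)\le J(x-y)$ on $E\times E$. Also $k_j\ge\varepsilon p_{3^j}$ on $\Omega\times\Omega$. For $x\in\Omega$, the set $E$ contains the ball of radius $\delta$ about $x$, so \eqref{pn} yields
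\[
\kappa(x)+\int_\Omega k_j(x,y)\,dy\ge\varepsilon\int_Ep_{3^j}(x,y)\,dy\ge c_13^{j(a-N)}=c_13^{2sj}.
\]
The bounds \eqref{pn} are symmetric in $x$ and $y$, so the same argument applies to the transposed kernel.
\end{proof}

\section{Proofs of the main results}\label{sec4}

\begin{proof}[\bf Proof of Theorem \ref{th-feedback}]
Put
\[
\tau_j:=\frac{(C_1+1)3^{j+1}}{\mu_j}=C\,3^{-(2s-1)j}.
\]
This sequence is summable because $s>\frac12$. Let $j_0\ge0$ be the least integer with $\sum_{j\ge j_0}\tau_j\le T$. Then $3^{j_0}\le C(1+T^{-1/(2s-1)})$. Set $t_{j_0}:=0$ and $t_j:=T-\sum_{i\ge j}\tau_i$ for $j>j_0$. Thus $t_{j+1}-t_j\ge\tau_j$ and $t_j\to T$. We define
\[
F(t):=F_j\qquad\mbox{for }t_j\le t<t_{j+1}.
\]
Under \eqref{law}, the difference $z:=u-\hu$ solves $z'+Az+K_jz=0$ on $(t_j,t_{j+1})$, with $z(0)=z_0:=u_0-\hu_0$. Write $z(t)=U(t)z_0$ for $t<T$.

(1) By Lemma \ref{lem-semi}, $\|z(t)\|_p$ is non-increasing for $p=1,2$, and
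\begin{equation}\label{fast}
\|z(t)\|_p\le e^{-\mu_{j-1}\tau_{j-1}}\|z_0\|_p=e^{-(C_1+1)3^j}\|z_0\|_p\qquad(t\ge t_j,\ j>j_0).
\end{equation}
Hence $\|F(t)z(t)\|_{C^1}$ is at most $e^{C_13^{j_0}}\|z_0\|_1$ on the first interval, and at most $e^{-3^j}\|z_0\|_1$ on $[t_j,t_{j+1})$ for $j>j_0$. This gives $g\in\cG_T$ and the cost estimate. The weak solution with control $g$ equals $\hu+z$ on $[0,T)$ and is continuous on $[0,T]$ in $L^2(\Omega)$. By \eqref{fast}, $u(T)=\hu(T)$.

(2) Lemma \ref{lem-semi} gives $0\le U(t)z_0^\pm\le S(t)z_0^\pm$, which implies \eqref{sandwich}. In other words, $u$ lies between the two solutions with exterior datum $\hg$ and initial data $\min\{u_0,\hu_0\}$ and $\max\{u_0,\hu_0\}$. The remaining assertions follow from Lemma \ref{lem-max} with $k=0$. For the upper bound, note that $\hg\le1$ implies $\langle B\hg,w\rangle\le\int_\Omega\kappa w$ for $w\ge0$.

(3) By linearity we may assume $g_0\ge\hg$. Then $z_0\in V$ and $Az_0\ge0$ in $V^\star$. Testing with $z_0^-$ gives $z_0\ge0$. Consider the cones
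\[
\mathcal C_j:=\{v\in V:\ v\ge0,\ (A+K_j)v\ge0\mbox{ in }V^\star\}.
\]
We have $z_0\in\mathcal C_{j_0}$, and $\mathcal C_j\subset\mathcal C_{j+1}$ because $k_j\le k_{j+1}$.

If $v\in\mathcal C_j$, then $y(t):=S_{K_j}(t)v-v$ satisfies $y'+Ay+K_jy\le0$ and $y(0)=0$. Lemma \ref{lem-max} gives $S_{K_j}(t)v\le v$. By positivity and the semigroup law, $S_{K_j}(t)v$ is non-increasing in $t$. Differentiating at $t>0$ shows that it remains in $\mathcal C_j$. By induction on $j$, $z$ is non-increasing on $[0,T]$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th-nowait}]
We first lift the state above the target. On $(0,T/2)$ take $g:=\hg^++M\gamma_0$, with $M>0$ to be chosen. This control is non-negative, so $u\ge0$. The difference $z:=u-\hu$ satisfies $z'+Az\ge M$ and $z(0)\ge-\hu_0$. Hence
\[
z(T/2)\ge M\int_0^{T/2}S(\tau)1\,d\tau-S(T/2)\hu_0 .
\]
By \eqref{ultra}, there is $M_0>0$ such that
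\[
S(T/2)\hu_0=S(\tau)S(T/2-\tau)\hu_0\le M_0S(\tau)1\qquad(0\le\tau\le T/4).
\]
Averaging in $\tau$, we see that $z(T/2)\ge0$ for $M=4M_0/T$. We now apply Theorem \ref{th-feedback} on $(T/2,T)$. It gives $u(T)=\hu(T)$, and \eqref{sandwich} gives $u\ge\hu\ge0$ on that interval.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor-obs}]
Let $0\le u_0\in L^2(\Omega)$ with $\|u_0\|_1=1$, and let $u\ge0$ and $g$ be given by Theorem \ref{th-feedback} with $\hu=0$, $\hg=0$. Since $u(T)=0$,
\[
(u_0,\psi(0))=\int_0^T\langle-\psi'+A\psi,u\rangle\,dt+\int_0^T\int_{\cO}g\,\Ns\psi\,dzdt\le\|g\|_{L^\infty}\int_0^T\int_{\cO}|\Ns\psi|\,dzdt .
\]
We conclude by taking the supremum over $u_0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th-semi}]
Let $\omega$ be the Lipschitz constant of $f$. For every $v\in L^2(\Omega)$,
\[
\big(f(v),(v-1)^+\big)\le\omega\|(v-1)^+\|_2^2,\qquad-\big(f(v),v^-\big)\le\omega\|v^-\|_2^2 .
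\]
Moreover $0\le\langle B\hg,w\rangle\le\int_\Omega\kappa w$ for $0\le w\in V$. We apply Lemma \ref{lem-max} with $k=0$ to $\hu$ with $m=1$, and to $-\hu$ with $m=0$. This gives $0\le\hu\le1$.

On $(t_j,t_{j+1})$ the closed loop is the well-posed equation
\[
u'+Au+K_ju=f(u)+B\hg+K_j\hu ,
\]
in which $0\le K_j\hu\le K_j1$. The same two applications of Lemma \ref{lem-max}, now with $k=k_j$, give $0\le u\le1$ by induction on $j$.

Finally, $z:=u-\hu$ satisfies $\|z'+Az+K_jz\|_2\le\omega\|z\|_2$. By Duhamel's formula, Lemma \ref{lem-semi} and Gronwall's lemma,
\[
\|z(t)\|_2\le e^{(\omega-\mu_j)(t-t_j)}\|z(t_j)\|_2\qquad(t_j\le t\le t_{j+1}).
\]
So \eqref{fast} holds for $p=2$ with an additional factor $e^{\omega T}$. Since $\|z\|_1\le C\|z\|_2$, we obtain $g\in\cG_T$ and $z(T)=0$ as before.
\end{proof}

All the lower bounds in Theorems \ref{th-stab} and \ref{th-amp} come from one inequality. Its constants may depend on $H$.

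\begin{lemma}\label{lem-packet}
Let $0<s<1$. There are $c_2,C_2,\Lambda_0>0$ such that, for all $T>0$, $g\in\cG_T$ and $\Lambda\ge\Lambda_0$, the solution with datum $u_*$ satisfies
\begin{equation}\label{packet}
1\le C_2e^{C_2T\Lambda^{2s}}\Big(\Lambda^{N/2}\|u(T)\|_2+e^{-c_2\Lambda}(1+I)\Big),\qquad I:=\int_0^T\langle B|g|,\varphi_1\rangle\,dt .
\end{equation}
\end{lemma}

\begin{proof}
{\bf Step 1}: \emph{an a priori bound.} We have $|u|\le y$, where $y$ is the solution with data $u_*$ and $|g|$. By Lemma \ref{lem-phi}, $0\le A^{-1}1\le C\varphi_1$. Testing the equation for $y$ with $A^{-1}1$ gives $\int_0^T\|y\|_1\,dt\le C(1+I)$. In addition, $-\Ns\varphi_1(z)\ge c(1+|z|)^{-a}$ on $\cO$. Therefore
\begin{equation}\label{apriori}
\int_0^T\|u\|_1\,dt+\int_0^T\int_{\cO}\frac{|g|}{(1+|z|)^a}\,dzdt\le C(1+I).
\end{equation}

{\bf Step 2}: \emph{a wave packet.} Choose new coordinates and $\varrho>0$ so that $H=\{x_1>0\}$ and $\{|x|\le2\varrho\}\subset\Omega$. Let $\mathbf e:=(1,0,\dots,0)$. By \cite[Theorem 1.4.2]{Hor}, for each $n\ge1$ there is a smooth function $0\le\phi_n\le1$, supported in $\{|\eta-\mathbf e|\le\frac12\}$ and equal to $1$ on $\{|\eta-\mathbf e|\le\frac14\}$, with $|\partial^\alpha\phi_n|\le(Cn)^{|\alpha|}$ for $|\alpha|\le n$. The function
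\[
\Psi(x,t):=\Big(\frac\Lambda{2\pi}\Big)^N\int e^{i\Lambda x\cdot\eta+t\Lambda^{2s}|\eta|^{2s}}\phi_n(\eta)\,d\eta
\]
solves $-\partial_t\Psi+(-\Delta)^s\Psi=0$ in $\R^N$. By Plancherel's theorem, $\|\Psi(T)\|_{L^2(\R^N)}\le C\Lambda^{N/2}e^{CT\Lambda^{2s}}$. Integrating first in $x_2,\dots,x_N$ and then in $x_1$, we also find
\begin{equation}\label{mass}
\Big|\int_H\Psi(x,0)\,dx\Big|=\frac1{2\pi}\int_0^\infty\phi_n(\tau\mathbf e)\,\frac{d\tau}\tau\ge\frac1{2\pi}\log\frac53 .
\end{equation}

The symbol $|\eta|^{2s}$ has a bounded holomorphic extension to a fixed complex neighborhood of $\{|\eta-\mathbf e|\le\frac12\}$. We integrate by parts $n$ times in a variable $\eta_i$ for which $|x_i|\ge|x|/\sqrt N$, and use Cauchy's estimates. For $\Lambda\ge1$, this gives
\[
|\partial_t\Psi|+\sum_{|\alpha|\le2}|\partial_x^\alpha\Psi|\le C\Lambda^{N+2}e^{Ct\Lambda^{2s}}\Big(\frac{C_3n}{\Lambda|x|}\Big)^n .
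\]
Take $n:=\lfloor\varrho\Lambda/(eC_3)\rfloor$. For large $\Lambda$ and $|x|\ge\varrho$, the right-hand side is at most $\sigma(t)(1+|x|)^{-N-2}$, where $\sigma(t):=e^{Ct\Lambda^{2s}-c_2\Lambda}$ and $c_2>0$ is a suitable constant.

{\bf Step 3}: \emph{localization.} Let $0\le\zeta\le1$ be smooth, supported in $\{|x|\le2\varrho\}$ and equal to $1$ on $\{|x|\le\varrho\}$. Put $\psi:=\zeta\Psi$ and $\Phi:=(1-\zeta)\Psi$. By Step 2, $\partial_t\Phi$ and the derivatives $\partial_x^\alpha\Phi$, $|\alpha|\le2$, are bounded by $C\sigma(t)(1+|x|)^{-N-2}$ on $\R^N$. In the integral defining $(-\Delta)^s\Phi$, we use the second derivatives for $|x-y|<1$ and the decay of $\Phi$ for $|x-y|\ge1$. Thus
\[
\mathcal R:=-\partial_t\psi+(-\Delta)^s\psi=\partial_t\Phi-(-\Delta)^s\Phi\qquad\mbox{satisfies}\qquad|\mathcal R|\le C\sigma(t)(1+|x|)^{-a}.
\]
On $\cO$ we have $\mathcal R=\Ns\psi$. Testing the equation with $\psi$ therefore gives
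\[
\int_H\psi(0)\,dx=\int_\Omega u(T)\psi(T)\,dx+\int_0^T\int_\Omega u\,\mathcal R\,dxdt+\int_0^T\int_{\cO}g\,\mathcal R\,dzdt .
\]
By \eqref{mass} and $\|\Phi(0)\|_{L^1(\R^N)}\le Ce^{-c_2\Lambda}$, the modulus of the left-hand side is at least $c$ for large $\Lambda$. Estimating the right-hand side with \eqref{apriori}, we obtain \eqref{packet}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th-stab}]
Take $F:=F_j$, where $j$ is the least index with $\mu_j\ge\lambda$. Then $3^j\le C\lambda^{1/(2s)}$, and the first part follows from Proposition \ref{prop} and Lemma \ref{lem-semi}.

For the converse, the closed loop is generated by the continuous elliptic form $\cE(v,w)+\langle BFv,w\rangle$ on $V$. Differentiating \eqref{decay} at $t=0$ gives
\[
\cE(v,v)+\langle BFv,v\rangle\ge\lambda\|v\|_2^2
\]
on the domain of the generator, and hence on $V$ by density. If $F$ has finite rank $q$, its kernel contains a nonzero combination of $\varphi_1,\dots,\varphi_{q+1}$. Thus $\lambda\le\lambda_{q+1}\le C(q+1)^{2s/N}$. The last bound follows from the min--max principle, applied with the Dirichlet eigenfunctions of $-\Delta$ on a cube in $\Omega$, and from the inequality $\cE(v,v)\le\|\nabla v\|_2^{2s}\|v\|_2^{2-2s}$.

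To bound the gain, take $u_0=u_*$. Lemma \ref{lem-phi} and \eqref{decay} give $I\le C\|F\|_{L^2\to L^\infty}$. Define $\Lambda$ and $T$ by $2C_2\Lambda^{2s}=\lambda$ and $\lambda T=c_2\Lambda$. For large $\lambda$, \eqref{packet} becomes
\[
e^{c_2\Lambda/2}\le C\big(\Lambda^{N/2}+1+\|F\|_{L^2\to L^\infty}\big),
\]
which implies the stated bound.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th-amp}]
Let $s>\frac12$. Clearly $\underline T_M\le\overline T_M$, and the upper bound follows from Theorem \ref{th-feedback} with $\hu=0$, $\hg=0$.

For the lower bound, suppose that $g\ge-M$ and $u(T)=0$. We may assume $T\le1$. Testing with $\varphi_1$ gives
\[
\int_0^Te^{\lambda_1t}\langle Bg,\varphi_1\rangle\,dt=-(u_*,\varphi_1)\le0 .
\]
Since $|g|=g+2g^-$ and $g^-\le M$, Lemma \ref{lem-phi} yields $I\le CM$. Choose $\Lambda$ with $c_2\Lambda=3\log M$. For large $M$, \eqref{packet} gives $e^{C_2T\Lambda^{2s}}\ge cM^2\ge M$, that is, $T\ge c(\log M)^{1-2s}$.

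Finally, let $s<\frac12$, or let $s=\frac12$ and $T<c_2/C_2$. For any $g\in\cG_T$, the quantity $I$ is finite. If $u(T)=0$, the right-hand side of \eqref{packet} tends to zero as $\Lambda\to\infty$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th-finite}]
Let $X:=\operatorname{span}\{Bg_1,\dots,Bg_q\}\subset L^2(\Omega)$ and $Y:=X+A(X\cap D(A))$. In this proof, constants may depend on the profiles and on the data, but not on $T$ or the $h_i$.

{\bf Step 1}: \emph{if $b\in X\cap D(A)$ and $Ab\in X$, then $b=0$.} The function $b$ is analytic near $[-1,1]$. Let $\overline b\in C_c^\infty(\R)$ agree with it near that interval. For $|x|<1$,
\[
Ab(x)=(-\Delta)^s\overline b(x)+\int_{|y|>1}J(x-y)\overline b(y)\,dy .
\]
As $Ab$ is also analytic near $[-1,1]$, every derivative of $G(x):=\int_1^\infty(y-x)^{-1-2s}\overline b(y)\,dy$ stays bounded as $x\uparrow1$. If $b\ne0$, then $\overline b(y)\sim b_l(y-1)^l$ as $y\to1$, for some $l\ge0$ and $b_l\ne0$. The substitution $y=1+(1-x)\tau$ and dominated convergence give
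\[
\lim_{x\uparrow1}(1-x)^{2s}G^{(l)}(x)=b_l\prod_{i=1}^l(i+2s)\int_0^\infty\frac{\tau^l\,d\tau}{(1+\tau)^{l+1+2s}}\ne0,
\]
a contradiction.

{\bf Step 2}: \emph{test functions.} Let $\mathcal D$ be the space of finite combinations of eigenfunctions. If $b,v\in L^2(\Omega)$ and $(b,A\psi)=(v,\psi)$ for all $\psi\in\mathcal D$, then $b\in D(A)$ and $Ab=v$. Let $b$ run through a basis of $X$, and consider the functionals $\psi\mapsto(b,\psi)$ and $\psi\mapsto(b,A\psi)$ on $\mathcal D$. By Step 1, they are linearly independent. Since $z_0:=u_0-\hu_0\notin Y$, the functional $(z_0,\cdot)$ is not in their span. So there are $\psi_1,\psi_2\in\mathcal D$ with
\[
\psi_1,\ A\psi_1-\varphi_1,\ \psi_2,\ A\psi_2\in X^\perp,\qquad(z_0,\psi_2)=1 .
\]

{\bf Step 3}: \emph{conclusion.} Suppose that $T<1$ and that a control of the stated form gives $u\ge0$ and $u(T)=\hu(T)$. Put $z:=u-\hu$ and $Z:=\int_0^T(|z|,\varphi_1)\,dt$. We have $z'+Az\in X$ and $z(T)=0$. For each $\psi\in\mathcal D\cap X^\perp$, Lemma \ref{lem-phi} applied to $A\psi$ gives
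\begin{equation}\label{moments}
(z(t),\psi)=\int_t^T(z,A\psi)\,d\tau,\qquad|(z(t),\psi)|\le C_\psi Z .
\end{equation}
We use the identity with $\psi_1$ and the inequality with $A\psi_1-\varphi_1$, and obtain
\[
\int_0^T(z,\varphi_1)\,dt\le(z_0,\psi_1)+CTZ .
\]
The constraint $u\ge0$ implies $|z|\le z+2|\hu|$. Hence $Z\le C+CTZ$, and so $Z\le C$ when $T$ is small. Applying \eqref{moments} to $\psi_2$ and $A\psi_2$, we find
\[
1=(z_0,\psi_2)=\int_0^T(z,A\psi_2)\,dt\le CTZ\le CT .
\]
This is impossible for small $T$.
\end{proof}

\section{Concluding remarks}\label{sec5}

For $s>\frac12$, the waiting time found in \cite{ABPWZ} is caused by the sign of the control. Positivity of the state costs no time, and it does not change the exponential order of the worst-case cost of null control. Three questions are left open by our arguments.

\begin{itemize}
\item[1.] \textbf{The constrained reachable set.} Theorem \ref{th-nowait} concerns end points of non-negative trajectories. Suppose that $\hu(T)\ge0$, but that $\hu$ changes sign at times arbitrarily close to $T$. We do not know whether $\hu(T)$ can always be reached through non-negative states.

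\item[2.] \textbf{The number of profiles.} The rank of $F(t)$ is unbounded as $t\uparrow T$. By Theorem \ref{th-finite}, on an interval no fixed finite family of smooth profiles serves for all times. It would be useful to know whether finitely many profiles allow non-negative null control in large time, and how the best time depends on their number.

\item[3.] \textbf{The range $s\le\frac12$.} In this range, some non-negative data cannot be steered to zero in small time. If a non-negative datum can be steered to zero in time $T$, we do not know whether this can be done with a non-negative state.
\end{itemize}

\end{document}
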